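# ON THE NUMBER OF BRANCHES OF CRITICAL POINT MAPS WITH THE AUBIN PROPERTY IN SECOND-ORDER CONE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the critical point map of a tilted second-order cone program under Robinson's constraint qualification, assuming neither nondegeneracy nor local optimality. We show that with only two cones this map can have the Aubin property and any prescribed odd number of branches. The examples are strictly complementary saddle points of programs with quadratic data and a convex feasible set. For $J$ cones, the largest possible number of branches is of the order of the product of the dimensions of all cones except the largest one. The constants in this estimate depend only on $J$ and on a bound $\ell\ge2$ for the dimension of the cone of critical directions.

**Key words.** second-order cone programming, Aubin property, degeneracy, topological degree, Blaschke products

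**AMS subject classifications.** 90C31, 49J53, 90C46

## 1. Introduction.

By a theorem of Dontchev and Rockafellar [8], the canonically perturbed Karush–Kuhn–Tucker (KKT) system of a smooth nonlinear program can have the Aubin property only if its solution is locally unique. We ask how far this principle extends to the *second-order cone program*

$$\text{(SOCP)}\qquad \operatorname*{Min}_{x\in\mathbb R^n} f(x);\quad g^j(x)\in Q_{m_j+1},\quad j=1,\dots,J.$$

Here $Q_{m+1}:=\{(s_0,\bar s)\in\mathbb R\times\mathbb R^m: s_0\ge\|\bar s\|\}$, $m_j\ge1$, and the data are of class $C^2$. With $g:=(g^1,\dots,g^J)$ and $\mathcal Q:=\prod_jQ_{m_j+1}$, the *critical point map* is

$$S(\eta):=\{x:\ \eta\in Df(x)+Dg(x)^\top N_{\mathcal Q}(g(x))\}.\tag{1.1}$$

Outrata and Ramírez [19] (see also [18]) proved that, at a nondegenerate local minimizer, the Aubin property of $S$ is equivalent to strong regularity of the KKT system. They allowed at most one block to violate strict complementarity, and asked whether the geometry of several cones is responsible for this restriction.

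Their theorem has since been improved in three directions. Chen, Chen, Sun, and Zhu [6] removed the restriction on the blocks. Ma and Sun [14] proved the equivalence for the KKT map without local optimality; the Aubin property of that map forces nondegeneracy [12]. Ouyang and Milzarek [20] proved, for definable functions, the conjecture of [9] that metric regularity of a prox-regular subdifferential at a local minimizer is strong. For definable data satisfying Robinson's constraint qualification (CQ), this gives single-valuedness of $S$ without nondegeneracy.

Each of these results retains nondegeneracy or local optimality. We determine how much uniqueness survives when both are dropped. Let $\nu(x^*)$ be the number of branches of $S$ at a critical point $x^*$ (Definition 1). Among critical points at which Robinson's CQ holds and $S$ has the Aubin property, we prove the following.

**(A)** Every odd number $\nu$ is the number of branches at a strictly complementary critical point of a program with *two* cones, each of dimension $\nu+4$. Even numbers cannot occur under strict complementarity.

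**(B)** Let $m_1\le\dots\le m_J$ and $\ell\ge2$. If the cone of critical directions is required to have dimension at most $\ell$, then the largest possible number $\nu_{\max}$ of branches satisfies

$$9^{1-J}\,m_1\cdots m_{J-1}\ \le\ \nu_{\max}\ \le\ 4^{\ell+3J}(\ell+3J)^{J-1}\,m_1\cdots m_{J-1}.\tag{1.2}$$

So, for fixed $J$ and $\ell$, one large cone cannot produce many branches, while two large cones can.

Branching under the Aubin property is not new in itself. Kummer [13] found it for a piecewise quadratic $C^{1,1}$ function, and Ma and Sun [14] gave a two-valued example over a convex set that is not $C^2$-cone reducible. Like Kummer's example, ours rest on a homogeneous saddle in the plane. Our contribution is to generate saddles of arbitrarily high order from a fixed number of second-order cones, at the optimal rate. We know of no earlier estimate of the type (1.2). The proofs have two main ingredients.

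(i) For the lower bound, a minimization over two cones evaluates a finite Blaschke product, and thereby approximately multiplies an angle by a large integer. Consecutive multiplications share a cone. This is reminiscent of the repeated folding of angles by Ben-Tal and Nemirovski [3], where the gain per constraint is bounded.

(ii) For the upper bound, we identify $\nu(x^*)$ with the absolute value of a topological index, following the use of open discrete maps in [14]. We then estimate the index by an algebraic count. Eliminating many variables in favor of a few multipliers is an idea from [2], [11]; see [17] for related counts of complex critical points.

Section 2 collects the tools. The examples are built in section 3. Section 4 contains the upper bound and ends with Theorem 14, which gives (A) and (B). Section 5 concludes.

We write $\operatorname{Sp}(A)$ for the span of a set $A$ and identify $\mathbb R^2$ with $\mathbb C$. "Smooth" means $C^\infty$. A *regular minimizer* of a smooth function is a point with zero gradient and positive definite Hessian. The Brouwer degree and the index of an isolated preimage are denoted by $\deg$ and $\operatorname{ind}$; see [7].

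## 2. Preliminaries.

### 2.1. Critical points and their branches.

Let $x^*\in S(0)$. Robinson's CQ at $x^*$ reads

$$g(x^*)+Dg(x^*)h^*\in\operatorname{int}\mathcal Q\quad\text{for some }h^*\in\mathbb R^n.\tag{2.1}$$

Put $L(x,y):=f(x)-\langle y,g(x)\rangle$. The multiplier set and the cone of critical directions are

$$\Lambda(x^*):=\{y\in\mathcal Q: D_xL(x^*,y)=0,\ \langle y,g(x^*)\rangle=0\},$$
$$C(x^*):=\{h: Df(x^*)h=0,\ Dg(x^*)h\in T_{\mathcal Q}(g(x^*))\}.$$

We call $x^*$ *strictly complementary* if $g(x^*)+y\in\operatorname{int}\mathcal Q$ for some $y\in\Lambda(x^*)$. In this case $C(x^*)$ is a subspace [19, Corollary 12].

**Definition 1.** *The map $S$ has the* Aubin property *around $(0,x^*)$ if, for some $\gamma>0$ and some neighborhoods $\mathcal U$ of $0$ and $\mathcal V$ of $x^*$,*
$$\operatorname{dist}(x,S(\eta'))\le\gamma\|\eta-\eta'\|\quad\text{for all }\eta,\eta'\in\mathcal U,\ x\in S(\eta)\cap\mathcal V.$$
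*The* number of branches *$\nu(x^*)$ is the minimum of $\sup_{\eta\in\mathcal U}|S(\eta)\cap\mathcal V|$ over all neighborhoods $\mathcal U$ of $0$ and $\mathcal V$ of $x^*$.*

Under the Aubin property, $\nu(x^*)=1$ means that $S$ has a single-valued Lipschitz localization.

### 2.2. Nonsmooth analysis and counting.

We use three known results. The first combines the formula for second subderivatives in [15, sections 5 and 6] with [21, Proposition 13.32 and Theorem 13.40]. It applies because $\mathcal Q$ is $C^2$-cone reducible [4, Lemma 15]. Below, $\mathcal H(x^*,y)$ is the curvature matrix of [19, (2.39)]. We need only the fact that it is determined by $y$, $g(x^*)$, and $Dg(x^*)$.

**Theorem 2.** *Let $x^*\in S(0)$ satisfy (2.1). Define*
$$\Psi(h):=\tfrac12\max_{y\in\Lambda(x^*)}h^\top\big(D^2_{xx}L(x^*,y)+\mathcal H(x^*,y)\big)h\quad\text{for }h\in C(x^*),$$
*and $\Psi(h):=+\infty$ otherwise. Then, as $t\downarrow0$, the sets $t^{-1}(\operatorname{Gr}S-(0,x^*))$ converge in the Painlevé–Kuratowski sense to $\{(\eta,h):\eta\in\partial\Psi(h)\}$.*

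**Theorem 3.** *Let $\Phi$ be a Lipschitz, directionally differentiable map from a neighborhood of $u^*\in\mathbb R^n$ to $\mathbb R^n$. Suppose that $\Phi^{-1}$ has the Aubin property around $(\Phi(u^*),u^*)$. Then, on some ball around $u^*$, the fibers of $\Phi$ are discrete, and the indices $\operatorname{ind}(\Phi,u)$ are nonzero and have the same sign.*

Discreteness is due to Fusek [10]; see also [14, Lemma 2.9]. The assertion on indices holds for all open discrete maps, by the theorem of Černavskiĭ [5] and Väisälä [22].

The third result is the multihomogeneous Bézout bound; see [16].

**Theorem 4.** *Split $k$ complex variables into groups of sizes $k_0,\dots,k_r$. A system of $k$ polynomial equations, each of degree at most $D_i$ in the $i$th group, has at most $k!\prod_i(D_i^{k_i}/k_i!)$ isolated solutions.*

### 2.3. A penalty lemma.

**Lemma 5.** *Let $Z$ be a compact subset of a Euclidean space and let $v^\circ$ be a smooth map near $Z$. Let $H,R$ be smooth near $\{(u,v^\circ(u)):u\in Z\}$, and let $v^\circ(u)$ be a regular minimizer of $H(u,\cdot)$ for all $u$ near $Z$. Then there are smooth maps $v(u,\varepsilon)$ and $W(u,\varepsilon)$ near $Z\times\{0\}$ with*
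$$v(u,0)=v^\circ(u),\qquad W(u,0)=R(u,v^\circ(u)),$$
*such that, for $\varepsilon>0$, the point $v(u,\varepsilon)$ is a regular minimizer of $\varepsilon^{-1}H(u,\cdot)+R(u,\cdot)$ with value $\varepsilon^{-1}H(u,v^\circ(u))+W(u,\varepsilon)$.*

*Proof.* By the implicit function theorem and compactness, $v^\circ(u)$ continues to a regular minimizer $v(u,\varepsilon)$ of $H+\varepsilon R$. Its value $M(u,\varepsilon)$ is smooth, and $\partial_\varepsilon M(u,0)=R(u,v^\circ(u))$. Take $W(u,\varepsilon):=\int_0^1(\partial_\varepsilon M)(u,t\varepsilon)\,dt$. □

## 3. Programs with many branches.

### 3.1. Reduction to the plane.

Our examples have variables $x=(\xi,z)\in\mathbb R^2\times\mathbb R^{n-2}$ and the form

$$\operatorname*{Min}_{\xi,z}\ q(\xi)+\langle b,z\rangle;\quad Az+G(\xi)\in\mathcal K.\tag{3.1}$$

Here $q$ and the components of $G$ are quadratic forms, and $\mathcal K$ is a product of second-order cones and half-lines. The map $S$ is given by (1.1) with $\mathcal K$ in place of $\mathcal Q$. We write its argument as $(\eta,\tau)$, in accordance with $(\xi,z)$.

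**Proposition 6.** *Let $\nu\ge1$ be an integer, and assume the following.*

(a) *$Az^\circ\in\operatorname{int}\mathcal K$ for some $z^\circ$.*

(b) *For $\|\xi\|=1$ and $\tau$ near $0$, the function $\langle b-\tau,z\rangle$ has a unique minimizer $z(\xi,\tau)$ on $\{z:Az+G(\xi)\in\mathcal K\}$, and this minimizer is smooth in $(\xi,\tau)$.*

(c) *The function $\psi(\theta):=q(e^{i\theta})+\langle b,z(e^{i\theta},0)\rangle$ satisfies*
$$4\psi^2+2\psi\psi''-(\psi')^2<0,\tag{3.2}$$
*and the closed curve $\theta\mapsto e^{i\theta}(2\psi+i\psi')$ has winding number $-\nu$ about $0$.*

*Then $x^*=0$ is a strictly complementary critical point of (3.1), Robinson's CQ holds at $x^*$, and $C(x^*)=\mathbb R^2\times\{0\}$. Moreover, $S$ has the Aubin property around $(0,x^*)$, and $\nu(x^*)=\nu$.*

*Proof.* Robinson's CQ follows from (a). Throughout, $\tau$ ranges over a small closed ball around $0$. Uniqueness in (b) implies

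$$\langle b-\tau,z\rangle>0\quad\text{whenever }Az\in\mathcal K,\ z\ne0,\tag{3.3}$$

since otherwise $z(\xi,\tau)+z$ would be a second minimizer. By (3.3) and scaling, the minimizer $z(\xi,\tau)$ exists and is unique for all $\xi\in\mathbb R^2$. It is homogeneous of degree two in $\xi$, smooth for $\xi\ne0$, and hence Lipschitz on bounded sets. The function
$$\varphi_\tau(\xi):=q(\xi)+\langle b-\tau,z(\xi,\tau)\rangle$$
is therefore differentiable on $\mathbb R^2$, with $\nabla\varphi_\tau(0)=0$.

We claim that

$$S(\eta,\tau)=\{(\xi,z(\xi,\tau)):\ \nabla\varphi_\tau(\xi)=\eta\}.\tag{3.4}$$

A feasible point $(\xi,z)$ belongs to $S(\eta,\tau)$ if and only if some $y\in\mathcal K$ satisfies
$$A^\top y=b-\tau,\qquad\langle y,Az+G(\xi)\rangle=0,\qquad\eta=\nabla q(\xi)-DG(\xi)^\top y.$$
By (a), the first two equations have a solution $y\in\mathcal K$ exactly when $z=z(\xi,\tau)$. For any such $y$, weak duality gives $\varphi_\tau\ge q-\langle y,G\rangle$ on $\mathbb R^2$, with equality at $\xi$. The third equation thus reads $\eta=\nabla\varphi_\tau(\xi)$, which proves (3.4).

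In particular, $0\in S(0,\tau)$, so $A^\top y_\tau=b-\tau$ for some $y_\tau\in\mathcal K$. Take $\tau=A^\top e$ with a small $e\in\operatorname{int}\mathcal K$. Then $y_\tau+e$ is an interior multiplier of the unperturbed problem, which gives strict complementarity. The formula for $C(x^*)$ follows from (3.3).

In polar coordinates, the left-hand side of (3.2) is $\det D^2\varphi_0(e^{i\theta})$, and the curve in (c) is $\nabla\varphi_0(e^{i\theta})$. The sign of the determinant and the winding number persist for small $\tau$. Let $\gamma$ bound $\|D^2\varphi_\tau(\xi)^{-1}\|$ for these $\tau$ and all $\xi\ne0$. Euler's identity $\nabla\varphi_\tau(\xi)=D^2\varphi_\tau(\xi)\xi$ yields

$$\|\xi\|\le\gamma\|\nabla\varphi_\tau(\xi)\|.\tag{3.5}$$

The argument of $\nabla\varphi_\tau(e^{i\theta})$ has derivative $\det D^2\varphi_\tau/\|\nabla\varphi_\tau\|^2<0$. By homogeneity, $\nabla\varphi_\tau$ is a $\nu$-fold covering of $\mathbb R^2\setminus\{0\}$. Hence $S(\eta,\tau)$ has exactly $\nu$ elements for $\eta\ne0$ and one element for $\eta=0$. By (3.5), all of them tend to $0$ with $\eta$. Thus $\nu(x^*)=\nu$.

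It remains to verify the Aubin property. For all $\xi$ and $\eta'$ we have

$$\operatorname{dist}\big(\xi,(\nabla\varphi_\tau)^{-1}(\eta')\big)\le\gamma\|\nabla\varphi_\tau(\xi)-\eta'\|.\tag{3.6}$$

Indeed, if the segment from $\nabla\varphi_\tau(\xi)$ to $\eta'$ avoids $0$, we lift it to a path starting at $\xi$. If it contains $0$, we apply (3.5) to $\xi$ and to any preimage of $\eta'$. Homogeneity also gives a constant $\gamma'$ with
$$\|\nabla\varphi_\tau(\xi)-\nabla\varphi_{\tau'}(\xi)\|\le\gamma'\|\xi\|\,\|\tau-\tau'\|.$$
So, if $\nabla\varphi_\tau(\xi)=\eta$ and $\|\xi\|\le1$, then (3.6) provides $\xi'$ with $\nabla\varphi_{\tau'}(\xi')=\eta'$ and
$$\|\xi-\xi'\|\le\gamma\|\eta-\eta'\|+\gamma\gamma'\|\tau-\tau'\|.$$
We conclude by (3.4) and the Lipschitz continuity of $z(\cdot,\cdot)$. □

For $\psi(\theta)=\cos k\theta$ with an integer $k\ge2$, the left-hand side of (3.2) equals $-k^2-(k^2-4)\cos^2k\theta$. The curve in (c) is $e^{i\theta}(2\cos k\theta-ik\sin k\theta)$, with winding number $1-k$. Consequently,

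$$\text{every }\psi\text{ sufficiently }C^2\text{-close to }\cos2N\theta\text{ satisfies (c) with }\nu=2N-1.\tag{3.7}$$

### 3.2. Multiplication of angles.

Fix an integer $N\ge1$ and $\kappa\in(0,1)$. For $k=1,\dots,N$ put $p_k:=k/(N+1)$ and $e_k:=\kappa p_k$. Define $a_k\in(0,1)$ by $e_k=2a_k/(1+a_k^2)$. The Blaschke product with zeros $a_k$ has simple real poles and is finite at infinity. Hence there are real numbers $\alpha_0,\dots,\alpha_N$ such that

$$B(\zeta):=\prod_{k=1}^N\frac{\zeta-a_k}{1-a_k\zeta}=\alpha_0+\sum_{k=1}^N\alpha_k\frac{1+a_k\zeta}{1-a_k\zeta}.\tag{3.8}$$

For $u=(r,c+is)\in\mathbb R\times\mathbb C$ consider the real-linear functions
$$r^+:=r-\kappa c,\qquad d_k:=r-e_kc=(1-p_k)r+p_kr^+,\qquad\chi_k:=\sqrt{1-e_k^2}\,r+ie_ks.$$
For $w\in\mathbb C^N$ and $\mu,\mu'>0$ define

$$E(u,w;\mu,\mu'):=\sum_{k=1}^N\left[\frac{|\chi_k-p_kw_k|^2}{(1-p_k)\mu}+\frac{p_k|w_k|^2}{\mu'}-r-e_kc\right],\tag{3.9}$$

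$$O(u,w):=\Big(r^+,\ \alpha_0r^++\sum_{k=1}^N\alpha_kw_k\Big).\tag{3.10}$$

The map $O$ is linear. The function $E$ involves only two denominators, however large $N$ is.

**Lemma 7.** *If $r,r^+>0$, then $E(u,\cdot\,;r,r^+)$ has the regular minimizer $w^\circ(u)$ given by $w_k^\circ=r^+\chi_k/d_k$. If $u=r(1,\zeta)$ with $r>0$ and $|\zeta|=1$, then $r^+>0$ and*
$$E(u,w^\circ(u);r,r^+)=0,\qquad T(u):=O(u,w^\circ(u))=r^+\,(1,B(\zeta)).$$

*Proof.* Completing the square gives
$$\frac{|\chi_k-p_kw_k|^2}{(1-p_k)r}+\frac{p_k|w_k|^2}{r^+}=\frac{|\chi_k|^2}{d_k}+\frac{p_kd_k}{(1-p_k)rr^+}\,|w_k-w_k^\circ|^2.$$
This proves the first assertion. Now let $u=r(1,\zeta)$ with $|\zeta|=1$. Then $r^+\ge(1-\kappa)r>0$. Since $c^2+s^2=r^2$, we have $|\chi_k|^2=r^2-e_k^2c^2=d_k(r+e_kc)$, so the minimal value is zero. Finally,
$$\frac{1+a_k\zeta}{1-a_k\zeta}=\frac{1-a_k^2+2ia_k\operatorname{Im}\zeta}{1+a_k^2-2a_k\operatorname{Re}\zeta}=\frac{\chi_k}{d_k},$$
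and the formula for $T$ follows from (3.8). □

Since $|B(\zeta)|=1$ on the unit circle, $T$ maps $\partial Q_3\setminus\{0\}$ into itself. As $\kappa\downarrow0$, all $a_k$ tend to $0$. Hence $T$ converges on this surface to the map $r(1,\zeta)\mapsto r(1,\zeta^N)$, locally uniformly with all derivatives.

### 3.3. The construction for several second-order cones.

**Theorem 8.** *Let $J\ge2$, let $N_1,\dots,N_{J-1}$ be positive integers, and put $N_0=N_J=0$. Suppose that*
$$m_j\ge2N_{j-1}+2N_j+2,\qquad j=1,\dots,J.$$
*Then there is an SOCP with cones $Q_{m_j+1}$, quadratic data, a concave objective, and a convex feasible set, such that*

(i) *$x^*=0$ is a strictly complementary critical point satisfying Robinson's CQ, and $C(x^*)$ is a two-dimensional subspace;*

(ii) *$S$ has the Aubin property around $(0,x^*)$;*

(iii) *$\nu(x^*)=2N_1\cdots N_{J-1}-1$.*

*Proof.* Put $N:=N_1\cdots N_{J-1}$. Choose $\delta>0$ so that (3.7) applies to all functions within $C^2$-distance $(J+1)\delta$ of $\cos2N\theta$. Let $E_j,O_j,T_j$ be the objects of section 3.2 for the integer $N_j$ and a common parameter $\kappa$. Let $u(\xi):=(|\xi|^2,\xi^2)\in\mathbb R\times\mathbb C$. Its three real components are quadratic forms in $\xi$.

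*Step 1: choice of $\kappa$.* Define closed curves in $\partial Q_3\setminus\{0\}$ by
$$U_1(\theta):=u(e^{i\theta}),\qquad U_{j+1}:=T_j\circ U_j.$$
Put $V_J(r,c+is):=c$. As $\kappa\downarrow0$, the function $V_J\circ U_J$ tends to $\cos2N\theta$ in $C^2$. Fix $\kappa$ so that the distance is less than $\delta$.

*Step 2: composition.* We choose $\varepsilon_j>0$ and a smooth function $V_j$ near the curve $U_j$, for $j=J-1,\dots,1$ in this order. Given $V_{j+1}$, apply Lemma 5 on the image of $U_j$, with
$$H(u,w)=E_j(u,w;r,r^+),\qquad R(u,w)=V_{j+1}(O_j(u,w)).$$
Let $V_j(u)$ be the value of $\varepsilon_j^{-1}H+R$ at the resulting regular minimizer. By Lemma 7, the term $H(u,w^\circ(u))$ vanishes on the curve. Thus $V_j\circ U_j=W(U_j,\varepsilon_j)$, which tends to $V_{j+1}\circ U_{j+1}$ in $C^2$ as $\varepsilon_j\downarrow0$. Fix $\varepsilon_j$ so that the distance is less than $\delta$. In the end, $V_1\circ U_1$ is within $J\delta$ of $\cos2N\theta$.

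For $w=(w^1,\dots,w^{J-1})$ with $w^j\in\mathbb C^{N_j}$, define linear functions $u^j=(r_j,c_j+is_j)$ of $(u,w)$ by
$$u^1:=u,\qquad u^{j+1}:=O_j(u^j,w^j).$$
Note that $r_{j+1}=r_j^+$. Consider
$$F_0(u,w):=c_J+\sum_{j<J}\varepsilon_j^{-1}E_j(u^j,w^j;r_j,r_{j+1}).$$
The recursion above eliminates $w^{J-1},\dots,w^1$ from $F_0$, each at a regular minimizer. By the Schur complement criterion, for $u$ near the curve $U_1$ the function $F_0(u,\cdot)$ has a regular minimizer $w(u)$. This minimizer is smooth in $u$ and has value $V_1(u)$, and all $r_j$ are positive there.

*Step 3: free denominators.* To obtain Robinson's CQ, we replace the denominators by new variables $\mu_1,\dots,\mu_J>0$:

$$F(u,w,\mu):=c_J+\sum_{j<J}\varepsilon_j^{-1}E_j(u^j,w^j;\mu_j,\mu_{j+1})+\varepsilon^{-1}\sum_{j=1}^J\frac{(\mu_j-r_j)^2}{\mu_j}.\tag{3.11}$$

The last sum has the regular minimizer $\mu=(r_1,\dots,r_J)$, with value zero. Apply Lemma 5 with parameter $(u,w)$ on the compact set $\{(U_1(\theta),w(U_1(\theta)))\}$. Eliminating $\mu$ gives a function that is smooth in $(u,w,\varepsilon)$ and equals $F_0$ at $\varepsilon=0$. By the implicit function theorem, its regular minimizer in $w$ persists and is smooth in $(u,\varepsilon)$.

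We can therefore fix $\varepsilon>0$ so that $F(U_1(\theta),\cdot,\cdot)$ has a regular minimizer with $\mu>0$, smooth in $\theta$, whose value $\psi(\theta)$ is within $(J+1)\delta$ of $\cos2N\theta$ in $C^2$.

*Step 4: conic form.* Collecting the terms of (3.11) by denominator gives
$$F(u,w,\mu)=l(u,w)+\sum_{j=1}^J\frac{\|v^j(u,w,\mu)\|^2}{\mu_j},$$
where $l$ and $v^j$ are linear and $v^j$ has $2N_{j-1}+2N_j+1$ real components. Append zeros so that $v^j\in\mathbb R^{m_j-1}$. With $z:=(w,\mu,\sigma)$ and $\sigma\in\mathbb R^J$, the usual representation of such quotients [1] leads to

$$\operatorname*{Min}_{\xi,z}\ l(u(\xi),w)+\sum_j\sigma_j;\qquad\big(\sigma_j+\mu_j,\ \sigma_j-\mu_j,\ 2v^j(u(\xi),w,\mu)\big)\in Q_{m_j+1},\quad j=1,\dots,J.\tag{3.12}$$

This program has the form (3.1). Condition (a) holds with $w=0$, $\mu_j=1$, and large $\sigma_j$.

To check (b), fix $\|\xi\|=1$ and a small tilt $\tau$ of $z$. The coefficients of the $\sigma_j$ remain positive. In the region $\mu>0$ we may thus substitute $\sigma_j=\|v^j\|^2/\mu_j$. The resulting function of $(w,\mu)$ depends smoothly on $(\xi,\tau)$ and equals $F(u(\xi),\cdot,\cdot)$ for $\tau=0$. Its regular minimizer persists and yields a strict local minimizer $z(\xi,\tau)$, smooth in $(\xi,\tau)$. Since the problem in $z$ is convex, this is its only global minimizer. Condition (c) holds with $\nu=2N-1$ by Step 3 and (3.7).

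*Step 5: convexity.* The squares $n_1:=\xi_1^2$, $n_2:=\xi_2^2$, and $n_3:=(\xi_1+\xi_2)^2$ form a basis of the quadratic forms on $\mathbb R^2$. Replace $z$ in (3.12) by $z-M(n_1+n_2+n_3)z^\circ$. For fixed $\xi$ this is a translation, so (a), (b), and the function $\psi$ are preserved. For large $M$, the new data satisfy

$$G(\xi)=\sum_{k=1}^3n_k(\xi)G_k\quad\text{with }-G_k\in\operatorname{int}\mathcal Q.\tag{3.13}$$

Hence the feasible set is convex. Since $\langle b,z^\circ\rangle>0$ by (3.3), the new form $q$ is negative definite for large $M$. Proposition 6 now gives (i)–(iii). □

Three additional small cones make all constraints affine.

**Corollary 9.** *Under the assumptions of Theorem 8, assertions (ii) and (iii) also hold for a program with a concave quadratic objective, affine constraint maps, and a Slater point, whose cones are $Q_{m_1+1},\dots,Q_{m_J+1}$ and three copies of $Q_3$.*

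*Proof.* With the data from Step 5, consider
$$\operatorname*{Min}_{\xi,z,t}\ q(\xi)+\langle b,z\rangle+\sum_k(t_k-n_k(\xi));\qquad Az+\sum_kt_kG_k\in\mathcal Q,\quad t_k\ge n_k(\xi),\ k=1,2,3.$$
This program has the form (3.1) in the variables $\xi$ and $(z,t)$. Condition (a) holds with $t_k=1$ and a large multiple of $z^\circ$.

By (3.13), decreasing $t_k$ preserves the first constraint. It also decreases the objective, even after a small tilt. So, for fixed $\xi$, the minimizer has $t_k=n_k(\xi)$, and (b) and (c) are inherited. Proposition 6 applies.

Finally, write $n_k=l_k^2$ with $l_k$ linear, and replace $t_k\ge n_k(\xi)$ by $(t_k+1,t_k-1,2l_k(\xi))\in Q_3$. Both descriptions of the feasible set are convex and have a Slater point. In both cases the last term in (1.1) is therefore the normal cone to this set, so $S$ is unchanged. □

*Remark 10.* Suppose that $\nu(x^*)>1$ in these examples. Then $S$ has no continuous selection near $0$, since a selection would give a right inverse of a circle map of degree $-\nu$. The point $x^*$ is not a local minimizer, because $\psi$ changes sign. It is also degenerate: if the multiplier $y$ in (3.1) were unique, then $\varphi_0=q-\langle y,G\rangle$ would be quadratic. Thus the examples are consistent with [6], [14], [19], and [20].

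## 4. An upper bound on the number of branches.

We return to a general SOCP with $C^2$ data. The first step replaces $S^{-1}$ by a single-valued map.

**Lemma 11.** *Let $x^*\in S(0)$ satisfy (2.1). There are a number $K>0$ and a closed ball $\mathcal B$ centered at $x^*$ with the following property. Put*
$$P(x):=f(x)+K\sum_j\max\{0,\|\bar g^j(x)\|-g_0^j(x)\}.$$
*For all small $\lambda>0$, the maps*

$$\Pi(u):=\operatorname*{argmin}_{x\in\mathcal B}\Big\{P(x)+\frac{\|x-u\|^2}{2\lambda}\Big\},\qquad\Phi(u):=\frac{u-\Pi(u)}\lambda\tag{4.1}$$

*are single-valued and Lipschitz. Moreover, for $x\in\operatorname{int}\mathcal B$ and $\|\eta\|\le1$,*

$$x\in S(\eta)\iff\Phi(x+\lambda\eta)=\eta.\tag{4.2}$$

*Proof.* Choose $\mathcal B$ and $\delta>0$ so that, for $x\in\mathcal B$, the ball of radius $\delta$ around $g(x)+Dg(x)h^*$ lies in $\mathcal Q$. If $x\in\mathcal B$, $y\in\mathcal Q$, $\langle y,g(x)\rangle\le0$, and $\|D_xL(x,y)\|\le1$, then
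$$\delta\|y\|\le\langle y,g(x)+Dg(x)h^*\rangle\le(\|Df(x)\|+1)\|h^*\|.$$
Take $K$ so large that all such $y$ satisfy $\|y\|<K$.

We have $P(x)=\max_{y\in Y}L(x,y)$, where $Y:=\{y\in\mathcal Q:y^j_0\le K\text{ for all }j\}$. Hence $P+\frac c2\|\cdot\|^2$ is convex on $\mathcal B$ for some $c>0$. Also, $\partial P(x)$ consists of the vectors $D_xL(x,y)$ with $y$ a maximizer.

Let $\|\eta\|\le1$. A maximizer $y$ with $D_xL(x,y)=\eta$ satisfies $\langle y,g(x)\rangle\le0$, because $0\in Y$. So $\|y\|<K$, and $y$ maximizes $L(x,\cdot)$ over all of $\mathcal Q$. This means that $-y\in N_{\mathcal Q}(g(x))$. Conversely, every multiplier for $x\in S(\eta)$ lies in $Y$ and is a maximizer. Thus $x\in S(\eta)$ if and only if $\eta\in\partial P(x)$.

For $\lambda<1/c$, the problem in (4.1) is strongly convex. This gives single-valuedness and Lipschitz continuity, and its optimality condition gives (4.2). □

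Near $(x^*,0)$, the graph of $\Phi$ is the image of $\operatorname{Gr}S$ under a linear isomorphism. Theorem 2 applies at all nearby points of $\operatorname{Gr}S$, after tilting $f$. Since $\Phi$ is Lipschitz, convergence of the rescaled graphs shows that $\Phi$ is directionally differentiable near $x^*$. In particular,

$$\Phi(x^*+u)=\Phi'(u)+o(\|u\|),\qquad\operatorname{Gr}\Phi'=\{(h+\lambda\eta,\eta):\eta\in\partial\Psi(h)\}.\tag{4.3}$$

**Proposition 12.** *Let $x^*\in S(0)$ satisfy (2.1), and let $S$ have the Aubin property around $(0,x^*)$. Then $0$ is the only zero of $\Phi'$, and*
$$\nu(x^*)=|\operatorname{ind}(\Phi',0)|.$$
*If $x^*$ is strictly complementary, then $\nu(x^*)$ is odd.*

*Proof.* By (4.2), $\Phi^{-1}$ has the Aubin property around $(0,x^*)$, so Theorem 3 applies. Take a small open ball $\mathcal O$ around $x^*$ whose closure contains no other zero of $\Phi$. For small $\eta$,
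$$\operatorname{ind}(\Phi,x^*)=\deg(\Phi,\mathcal O,\eta)=\sum_{u\in\Phi^{-1}(\eta)\cap\mathcal O}\operatorname{ind}(\Phi,u).$$
The terms are nonzero and have the same sign. Hence there are at most $|\operatorname{ind}(\Phi,x^*)|$ of them.

A Lipschitz map sends null sets to null sets. By Rademacher's theorem, for almost every $\eta$ the map $\Phi$ is thus differentiable at all preimages. The derivatives at the preimages in $\mathcal O$ are nonsingular by the Aubin property, so all terms equal $\pm1$. These preimages tend to $x^*$ as $\eta\to0$. By (4.2), $\nu(x^*)=|\operatorname{ind}(\Phi,x^*)|$.

Since $x^*$ is an isolated zero, the Aubin property gives $\|u\|\le\gamma\|\Phi(x^*+u)\|$ for some $\gamma$ and all small $u$. Therefore $\|u\|\le\gamma\|\Phi'(u)\|$ for all $u$. By (4.3) and a linear homotopy, $\operatorname{ind}(\Phi,x^*)=\operatorname{ind}(\Phi',0)$.

Under strict complementarity, $C(x^*)$ is a subspace and $\Psi$ is even. Then $\Phi'$ is odd, and its index is odd by Borsuk's theorem [7]. □

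**Theorem 13.** *Let $x^*\in S(0)$ satisfy (2.1), and let $S$ have the Aubin property around $(0,x^*)$. Put $\ell:=\dim\operatorname{Sp}(C(x^*))$. Then, for any numbering of the cones,*
$$\nu(x^*)\le4^{\ell+3J}(\ell+3J)^{J-1}\,m_1\cdots m_{J-1}.$$

*Proof.* We pass to a polynomial program with the same index, smooth it, and count the critical points of the smoothed function.

*Step 1: a polynomial program.* Write $x=x^*+h+z$ with $h\in\operatorname{Sp}(C(x^*))$ and $z\perp\operatorname{Sp}(C(x^*))$, and use orthonormal coordinates in both subspaces. Define
$$\hat g(x):=g(x^*)+Dg(x^*)(h+z)+\tfrac12D^2g(x^*)(h,h),$$
and define $\hat f$ in the same way. Then
$$\hat f=b^\top z+q(h),\qquad\hat g^j=\big(a_j^\top z+G_0^j(h),\ A_jz+\bar G^j(h)\big),$$
where $q$, $G_0^j$, $\bar G^j$ are polynomials of degree at most two and $A_j$ has $m_j$ rows.

The new data have the same values and first derivatives at $x^*$ as the old data. They also have the same second derivatives along $C(x^*)$. Hence (2.1) holds for them, and the function $\Psi$ is unchanged.

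Apply Lemma 11 to both programs with the same small $\lambda$. Denote the objects of the new program by $K,\mathcal B,\hat P,\hat\Pi,\hat\Phi$. By (4.3), $\hat\Phi'=\Phi'$. Proposition 12 and a linear homotopy show that $x^*$ is an isolated zero of $\hat\Phi$ and that

$$|\operatorname{ind}(\hat\Phi,x^*)|=\nu(x^*).\tag{4.4}$$

The new program is not required to have the Aubin property.

*Step 2: smoothing.* For $\varepsilon>0$ let
$$\pi_\varepsilon(t):=\max_{0<y<K}\{yt+\varepsilon\log(y(K-y))\}.$$
This function is convex and analytic. Its derivative $y=\pi'_\varepsilon(t)\in(0,K)$ is determined by

$$t=\varepsilon\Big(\frac1{K-y}-\frac1y\Big).\tag{4.5}$$

As $\varepsilon\downarrow0$, it tends to $K\max\{0,t\}$ uniformly on bounded sets. With the Kronecker symbol $\delta_{jJ}$, put
$$\rho_j:=\big(\|A_jz+\bar G^j(h)\|^2+\varepsilon^2+\delta_{jJ}\,\varepsilon^2\|z\|^2\big)^{1/2},\qquad P_\varepsilon:=\hat f+\sum_j\pi_\varepsilon(\rho_j-\hat g_0^j).$$
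Then $P_\varepsilon\to\hat P$ uniformly on $\mathcal B$.

The sum in $P_\varepsilon$ is a smooth convex function of $(\hat g,z)$ whose gradient with respect to $\hat g$ has norm at most $K\sqrt{2J}$. Hence $D^2P_\varepsilon\succeq-cI$ with $c>0$ independent of $\varepsilon$ and $\lambda$. We may assume that $\lambda<1/c$ was chosen in Step 1.

Define $\Pi_\varepsilon$ and $\Phi_\varepsilon$ by (4.1), with $P_\varepsilon$ in place of $P$. By strong convexity, they converge uniformly to $\hat\Pi$ and $\hat\Phi$. Take an open ball $\mathcal O$ around $x^*$ whose closure contains no other zero of $\hat\Phi$ and is mapped by $\hat\Pi$ into $\operatorname{int}\mathcal B$. By (4.4),
$$|\deg(\Phi_\varepsilon,\mathcal O,\eta)|=\nu(x^*)$$
for small $\varepsilon$ and $\eta$.

On $\mathcal O$, the map $\Pi_\varepsilon$ is a diffeomorphism onto its image, with inverse $I+\lambda\nabla P_\varepsilon$, and $\Phi_\varepsilon=\nabla P_\varepsilon\circ\Pi_\varepsilon$. Fix a small $\varepsilon$. By Sard's theorem, choose a small regular value $\eta=(\eta_h,\eta_z)$ of $\nabla P_\varepsilon$. Then

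$$\nabla P_\varepsilon(h,z)=\eta\tag{4.6}$$

has at least $\nu(x^*)$ solutions, and $D^2P_\varepsilon$ is nonsingular at each of them.

*Step 3: elimination of $z$.* At a solution of (4.6) introduce the positive numbers
$$y_j:=\pi'_\varepsilon(\rho_j-\hat g^j_0),\qquad\omega:=\rho_J/y_J,\qquad\beta_j:=\omega y_j/\rho_j.$$
Note that $\beta_J=1$. The $z$-part of (4.6), multiplied by $\omega$, reads

$$M(\beta)z=\omega\Big(\eta_z-b+\sum_jy_ja_j\Big)-\sum_j\beta_jA_j^\top\bar G^j(h),\tag{4.7}$$

where $M(\beta):=\varepsilon^2I+\sum_j\beta_jA_j^\top A_j$ is positive definite. Let $\Delta(\beta)$ be its determinant, with $\Delta=1$ if there is no variable $z$.

Since $A_j^\top A_j$ has rank at most $m_j$, every minor of $M(\beta)$ has degree at most $m_j$ in $\beta_j$. By Cramer's rule, $z=Z/\Delta$, where $Z$ is a polynomial vector. It has degree at most $m_j+1$ in $\beta_j$ and degree at most two in the group $(h,y,\rho,\omega)$.

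The remaining relations are

$$\begin{aligned}
&\rho_j^2=\|A_jz+\bar G^j(h)\|^2+\varepsilon^2+\delta_{jJ}\,\varepsilon^2\|z\|^2,\\
&y_j(K-y_j)\big(\rho_j-a_j^\top z-G^j_0(h)\big)=\varepsilon(2y_j-K),\\
&\omega y_j=\beta_j\rho_j,\\
&\omega\Big(\nabla q(h)-\eta_h-\sum_ky_k\nabla G_0^k(h)\Big)+\sum_k\beta_kD\bar G^k(h)^\top\big(A_kz+\bar G^k(h)\big)=0,
\end{aligned}\tag{4.8}$$

with $j=1,\dots,J$. Substitute $z=Z/\Delta$. Multiply the first line by $\Delta^2$ and the second and fourth lines by $\Delta$.

This gives $\ell+3J$ polynomial equations. The unknowns are the group $(h,y,\rho,\omega)$, of size $\ell+2J+1$, and the single variables $\beta_1,\dots,\beta_{J-1}$. Each equation has degree at most $4$ in the first group and at most $2m_j+2\le4m_j$ in $\beta_j$.

*Step 4: counting.* Distinct solutions of (4.6) give distinct solutions of this polynomial system, because $z$ is recovered from (4.7). We check that they are isolated among its complex solutions.

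Near such a solution, $\Delta$, $\omega$, $\rho_j$, $y_j$, and $K-y_j$ are nonzero. Define $z$ by (4.7). The first line of (4.8) makes $\rho_j$ the holomorphic continuation of the square root from Step 2. The second line is equivalent to (4.5), whose right-hand side has nonzero derivative at the point in question. It therefore makes $y_j$ the holomorphic continuation of $\pi'_\varepsilon(\rho_j-\hat g^j_0)$. The third line then determines $\omega$ and $\beta$ from $(h,z)$. Finally, (4.7) and the fourth line express the holomorphic continuation of (4.6). Its solution is locally unique because $D^2P_\varepsilon$ is nonsingular.

Theorem 4 now yields
$$\nu(x^*)\le\frac{(\ell+3J)!}{(\ell+2J+1)!}\,4^{\ell+2J+1}\prod_{j<J}4m_j\le4^{\ell+3J}(\ell+3J)^{J-1}\prod_{j<J}m_j.\qquad\square$$

Together with section 3, this gives our main result.

**Theorem 14.** *Consider SOCPs with $C^2$ data and any number of variables, together with critical points $x^*$ at which Robinson's CQ holds and $S$ has the Aubin property.*

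(i) *For $J=2$, the values of $\nu(x^*)$ at strictly complementary points are exactly the odd positive integers. The value $\nu$ is attained with two cones of dimension $\nu+4$ and with $\nu+7$ variables.*

(ii) *Fix $J\ge1$, $1\le m_1\le\dots\le m_J$, and $\ell\ge2$. The largest value $\nu_{\max}$ of $\nu(x^*)$ subject to $\dim\operatorname{Sp}(C(x^*))\le\ell$ satisfies (1.2).*

*Proof.* (i) The number is odd by Proposition 12. For $\nu=2N-1$, apply Theorem 8 with $N_1=N$ and $m_1=m_2=2N+2$. The variables $(\xi,w,\mu,\sigma)$ have $2N+6$ real components.

(ii) The upper bound follows from Theorem 13. For the lower bound, make each block with $m_j<6$ inactive by setting $g^j\equiv(1,0)$.

If at most one block remains, the left-hand side of (1.2) is at most $1$. One branch is attained by minimizing $x^2$ on $\mathbb R$ with all blocks inactive.

Otherwise, apply Theorem 8 to the remaining blocks with $N_j:=\lfloor(m_j-2)/4\rfloor\ge1$ for $j<J$. Its hypothesis holds because the $m_j$ are nondecreasing. Since $m_j\le4N_j+5\le9N_j$, and $m_j/9<1$ for the inactive blocks, we obtain
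$$\nu(x^*)=2\prod N_j-1\ \ge\ \prod N_j\ \ge\ \prod_{j<J}\frac{m_j}9.\qquad\square$$

## 5. Conclusions.

The implication from the Aubin property to local uniqueness in [19] cannot be freed of both nondegeneracy and local optimality. It cannot even be replaced by a bound on the number of critical points in terms of the number of constraints. Two cones already allow every odd number of branches, under strict complementarity and on a convex feasible set. With five cones, the constraints can be taken affine.

For a fixed number of cones and a fixed bound $\ell\ge2$ on the dimension of the cone of critical directions, Theorem 14 gives the exact order of this failure, namely $m_1\cdots m_{J-1}$. The constants in (1.2) are far apart. In particular, our proof does not decide whether the upper bound for several cones must depend on $\ell$.
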